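# Facility Location with Bayesian Demand Learning: Cost-Share Sampling and the Threshold $e/(e-1)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before opening facilities, a planner can pay for signals about each customer's demand. We ask whom to sample, for how long, and where to build afterward, when every signal updates the whole demand distribution. The Bayes-optimal policy solves a dynamic program whose state space is exponential in the number of customers. We analyze a simple rule: spend on each customer at a rate equal to its share of the current expected cost, and stop at a random time. For independent customers with arbitrary priors and signal distributions, this rule is within a factor $e/(e-1)$ of the Bayes-optimal policy when facility sizes are divisible. No polynomial-time policy has a smaller ratio unless NP = RP. With all-or-nothing facilities, the ratio is at most $\ln\Gamma+e/(e-1)$, where $\Gamma$ is the largest ratio of penalty to service cost, and the leading term cannot be improved. For metric uncapacitated instances, the ratio is below $2.29$. In the metric case we also allow arbitrary menus of experiments and show that a policy with no communication between customers is within a factor $10.8$ of optimal.

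**Keywords:** Facility location, Bayesian demand learning, Stochastic programming, Cost sharing, Approximation algorithms

## 1. Introduction

Facilities are usually built before demand is known. A planner can narrow this uncertainty through surveys, pilot sales, or purchased forecasts, and must weigh their price against the cost of a poor network. The two decisions are linked. The value of learning about one customer depends on which facilities will open, which depends in turn on what is learned about all the others.

Abtahi et al. (2026) study this trade-off in a capacitated model. Sampling effort and locations are chosen together, and effort lowers the variance of each demand around a fixed mean. They prove local convergence of alternating algorithms, and they name learning that also updates the means as an open direction.

That extension changes the nature of the problem. Posterior distributions average to the prior, so signals cannot lower the expected cost of a network chosen before they are seen. Their value comes from choosing the network afterward. The planner then faces a sequential problem in which each observation may change both the next purchase and the final network.

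Our goal is to determine how well this problem can be solved in polynomial time. The benchmark throughout is the best fully adaptive policy.

### 1.1. Contributions

First, we reduce learning to the location problem without learning. If that problem can be solved within a factor $\alpha$ of a suitable dual bound, then sampling in proportion to the dual variables is within a factor
$$\frac{1}{1-e^{-1/\alpha}}\le \alpha+\frac1{e-1}$$
of Bayes-optimal (Theorem 1). The policy uses only the current posteriors and the prices of the next signals. It applies to the recourse function of Abtahi et al. (2026), to planning of shared capacity, and to metric facility location (Corollary 1).

Second, we show that the loss is unavoidable. With divisible facilities, the problem without learning is a linear program, yet the approximation threshold with learning is exactly $e/(e-1)$ (Theorem 2).

Third, we consider metric instances in which the planner also chooses among different experiments for each customer. We show that a here-and-now model that is separable across customers approximates the adaptive optimum within a factor $10.8$ (Theorem 3).

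To our knowledge, these are the first approximation guarantees against the Bayes-optimal policy for facility location with costly learning of demands.

### 1.2. Organization

Section 2 discusses earlier work. Section 3 formulates the problem and introduces cost shares. Section 4 presents the sampling rule and the matching lower bound. Section 5 treats general experiments, and Section 6 concludes. The Electronic Companion (EC) constructs the shares and proves the lower bound.

**Notation.** We write $(a)_+=\max\{a,0\}$ and $[N]=\{1,\dots,N\}$. A binary vector is identified with its support $S$, and $u(S)=\sum_{i\in S}u_i$.

## 2. Related Work

Our results draw on work on demand learning in facility location and on approximation algorithms for costly information.

### 2.1. Demand Learning in Facility Location

Artstein and Wets (1993) model purchased information in stochastic programs through sensors. Ma et al. (2024) choose a set of probes before solving a two-stage program and apply this to facility location. They give a branch-and-bound method, statistical bounds, and a greedy heuristic. We use the cost structure and the customer-specific sampling effort of Abtahi et al. (2026). As in Ma et al. (2024), facilities are chosen after the signals are observed. In addition, each purchase may depend on earlier observations.

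### 2.2. Costly Information in Optimization

The closest result is due to Ma and Tzamos (2023). They decide when to stop buying from a *single* sequence of signals and obtain the ratio $e/(e-1)$ by extending randomized ski rental (Karlin et al. 1994). We have one sequence per customer, so the policy must also divide its spending. Theorem 1 shows that this costs nothing further when exact cost shares exist. Their lower bound concerns a planner who does not know the signal process. Ours is computational and holds when the model is fully known.

Singla (2018) and Gupta et al. (2019) extend Pandora's box to combinatorial problems, including facility location with unknown *opening costs*. Scully and Doval (2024) and Chawla et al. (2024) allow optional inspection and choices among inspections. In these models, information concerns the cost of an item that may be selected. Ours concerns the requirements that the selected items must jointly meet. Guha and Munagala (2012) bound the benefit of adaptive probing in several scheduling and clustering problems where a probe reveals an input exactly.

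Several of our tools are classical. Cost shares from linear programming duality appear in Owen (1975), Goemans and Skutella (2004), and Chen and Zhang (2009). Our greedy analysis follows Wolsey (1982). The function $1/(1-e^{-1/\alpha})$ also arises in threshold rounding for deterministic prize-collecting problems (Goemans 2009). Algorithm 2 adapts the ascent and pruning of Jain and Vazirani (2001).

## 3. Problem Statement and Formulation

We describe the location models in Section 3.1, add learning in Section 3.2, and identify the property that our algorithm needs in Section 3.3.

### 3.1. Facility Location under a Fixed Belief

Let $\mathcal I$ be the set of sites and $\mathcal J$ the set of customers. Site $i$ has opening cost $u_i>0$ and offers customer $j$ capacity $D_{ij}\ge0$ at unit cost $c_{ij}>0$. Unmet demand costs $c_{0j}>\max_i c_{ij}$ per unit. For a decision $x$ and demands $\xi\ge0$, the operating cost is $f(x,\xi)=u^\top x+\sum_jR_j(x,\xi_j)$, where
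$$R_j(x,\xi_j)=\min\Big\{\sum_ic_{ij}y_i+c_{0j}s:\ \sum_iy_i+s=\xi_j,\ 0\le y_i\le D_{ij}x_i,\ s\ge0\Big\}.$$
Using the cheapest capacity first gives
$$R_j(x,\xi_j)=\int_0^{c_{0j}}\Big(\xi_j-\sum_{i:\,c_{ij}\le r}D_{ij}x_i\Big)_+dr.\tag{1}$$
Thus $R_j(\cdot,\xi_j)$ is convex and nonincreasing, and it is supermodular on binary vectors.

We consider four models, each with its own feasible set $\mathcal X$.

- **Divisible:** the cost above, with $\mathcal X=[0,1]^{\mathcal I}$.
- **Binary:** the cost above, with $\mathcal X=\{0,1\}^{\mathcal I}$. Here we put $\Gamma=\max_{i,j}c_{0j}/c_{ij}$.
- **Metric:** the $c_{ij}$ are distances in a metric space, a nonempty set $S$ is opened, and $R_j(S,\xi_j)=\xi_j\,c(j,S)$, where $c(j,S)=\min_{i\in S}c_{ij}$.
- **Shared capacity:** $\mathcal X=\mathbb R_+^{\mathcal I}$ and $f(x,\xi)=u^\top x+\min\{q^\top y: Wy\ge\xi,\ By\le x,\ y\ge0\}$. We assume $q\ge0$ and feasibility for all $x,\xi\ge0$.

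A *belief* is a product distribution $\nu=\bigotimes_j\nu_j$ of nonnegative demands. We write $F(x,\nu)=\mathbb E_\nu f(x,\xi)$ and, when $\nu$ is fixed, $\bar R_j(x)=\mathbb E_{\nu_j}R_j(x,\xi_j)$.

### 3.2. Facility Location with Bayesian Demand Learning

Customer $j$ has signals $Y_{j1},\dots,Y_{jb}$, which can be bought in this order at prices $d_{j1},\dots,d_{jb}>0$. Let $\omega_j=(\xi_j,Y_{j1},\dots,Y_{jb})$.

**Assumption 1 (Independent Customers).** The vectors $\omega_j$, $j\in\mathcal J$, are independent, and each $\xi_j$ is nonnegative with finite mean.

The joint distribution within $\omega_j$ is arbitrary. For example, let $\xi_j=(\theta_j)_+$ with $\theta_j\sim \mathrm N(\mu_j,\sigma_j^2)$, and let each signal be $\theta_j$ plus independent normal noise of variance $\sigma_j^2/\kappa$. After $n_j$ signals, $\theta_j$ has posterior standard deviation $\sigma_j/\sqrt{1+\kappa n_j}$. This is the learning curve in the experiments of Abtahi et al. (2026), except that the posterior mean now moves as well.

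A *policy* $\pi$ buys signals one at a time, using its past observations and a random seed independent of $\omega$. It then stops and chooses $x^\pi\in\mathcal X$. Let $L(\pi)$ be its expected payment for signals and let $C(\pi)=\mathbb Ef(x^\pi,\xi)$. The problem is
$$Z^*=\inf_\pi\ \{Z(\pi):=L(\pi)+C(\pi)\}.\tag{2}$$

Ignoring information can be arbitrarily costly. Take one site and one customer, with unit opening cost, capacity, and service cost. Let demand be $1$ with probability $\epsilon$ and $0$ otherwise, let the penalty be $1/\epsilon$, and let a perfect signal cost $\epsilon$. Every decision made without the signal costs at least $1$, whereas $Z^*\le3\epsilon$.

### 3.3. Structural Properties

Adaptive sampling preserves independence in the following sense.

**Lemma 1 (Factorization of the Posterior).** Run one or more policies on the same signals. Given their seeds and all signals they observe, the $\omega_j$ are independent. Each $\omega_j$ has its prior law conditioned on the values of its own observed signals.

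*Proof.* Fix a set of signals for each customer. The event that exactly these sets are observed is determined by the seeds and the values of these signals, because the runs can be replayed until they stop or request another signal. On this event, we are therefore conditioning on the seeds and on a fixed collection of signals. The claim follows from Assumption 1. ∎

Our algorithm needs a bound on how far new information about a group of customers could lower the cost.

**Definition 1 (Certificate).** An $(\alpha,\beta)$-*certificate* for a belief $\nu$ consists of a decision $\hat x$, a number $V$, and *shares* $\chi_j\ge0$ such that $F(\hat x,\nu)\le\alpha V$, $\sum_j\chi_j\le\beta V$, and
$$F(x,\nu')\ \ge\ V-\sum_{j:\,\nu'_j\ne\nu_j}\chi_j\qquad\text{for all }x\in\mathcal X\text{ and all beliefs }\nu'.\tag{3}$$

**Proposition 1 (Existence of Certificates).** For beliefs with finite support, an $(\alpha,1)$-certificate exists with

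1. $\alpha=1$ in the divisible model;
2. $\alpha=1$ in the shared-capacity model;
3. $\alpha=1+\ln\Gamma$ in the binary model;
4. $\alpha=1+2/e$ in the metric model.

In cases 1, 3, and 4, it can be computed in polynomial time from the marginals $\nu_j$. In case 2, it is read from optimal primal and dual solutions of the two-stage linear program for $\nu$.

In the divisible model, $\chi_j$ is the expected recourse cost of customer $j$ plus a part of each opening cost. Opening costs are split in proportion to the customers' shadow prices for the facility.

Abtahi et al. (2026) also limit the number of facilities. This constraint can be handled if the algorithm may exceed the limit.

**Proposition 2 (Cardinality Constraint).** Consider case 1, 3, or 4 of Proposition 1, and add the constraint $\sum_ix_i\le p$ to $\mathcal X$, where $p\ge1$. Let $\epsilon>0$ and $\beta=1+1/\epsilon$. A $(2\alpha\beta,\beta)$-certificate with $\sum_i\hat x_i\le(1+\epsilon)\alpha p$ can be computed in polynomial time.

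## 4. Cost-Share Sampling

Fix a deterministic, measurable rule that assigns an $(\alpha,\beta)$-certificate to every posterior that can arise. The following algorithm spends on customer $j$ at expected rate $\chi_j$. Its clock is internal and serves only to randomize purchases.

> **Algorithm 1: Cost-Share Sampling**
>
> **Input:** a random horizon $\tau$, independent of everything else. Start at time $0$ with $n_j=0$ for all $j$.
>
> 1. **Location step.** Compute the certificate $(\hat x,V,\chi)$ of the current posterior.
> 2. **Learning step.** For each $j$ with $n_j<b$, start an independent exponential clock of rate $\chi_j/d_{j,n_j+1}$. If the first clock rings before time $\tau$, advance to that time, buy that customer's next signal, increase its $n_j$, and return to Step 1.
> 3. **Termination.** Otherwise, return $\hat x$.

The algorithm computes at most $b|\mathcal J|+1$ certificates.

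### 4.1. Main Theorems

**Theorem 1 (Guarantee against Every Adaptive Policy).** Let $\mathsf A$ denote Algorithm 1, and suppose that Assumption 1 holds.

(i) If $\Pr(\tau>t)=\dfrac{1-e^{-\beta(1-t)/\alpha}}{1-e^{-\beta/\alpha}}$ for $t\in[0,1]$, then
$$Z(\mathsf A)\le\rho(\alpha,\beta)\,Z^*,\qquad \rho(\alpha,\beta):=\frac{\beta}{1-e^{-\beta/\alpha}}.$$

(ii) If $\tau$ is uniform on $[0,T]$, then for every policy $\pi$,
$$C(\mathsf A)\le\alpha\Big(C(\pi)+\frac{L(\pi)}T\Big),\qquad L(\mathsf A)\le\beta\Big(L(\pi)+\frac T2\,C(\pi)\Big).$$

We have $\rho(\alpha,\beta)\le\alpha+\beta$. Also $\rho(\alpha,1)\le\alpha+1/(e-1)$ for $\alpha\ge1$, because $1/(1-e^{-z})-1/z$ increases in $z$. Proposition 1 therefore gives the following.

**Corollary 1 (Approximation Ratios).** For demands with finite support, Algorithm 1 has the following guarantees.

| Model | Upper bound on $Z(\mathsf A)/Z^*$ |
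|---|---|
| Divisible | $e/(e-1)$ |
| Shared capacity | $e/(e-1)$ |
| Binary | $\ln\Gamma+e/(e-1)$ |
| Metric | $2.29$ |

In the divisible, binary, and metric models, finite support is used only for computation. The same ratios hold for all priors satisfying Assumption 1. Under a cardinality constraint, Proposition 2 gives the ratio $(2\alpha+1)(1+1/\epsilon)$ with at most $(1+\epsilon)\alpha p$ facilities.

**Theorem 2 (Matching Lower Bound).** Let $\epsilon>0$. Unless NP = RP, no randomized polynomial-time policy has ratio $e/(e-1)-\epsilon$ in the divisible model. This holds even if every demand is $0$ or $1$ and is revealed by a single signal.

These results have three consequences.

First, in the divisible model no efficient form of look-ahead improves on the worst-case ratio obtained from current shadow prices.

Second, a larger learning budget buys a nearly optimal network. With $\alpha=\beta=1$ and $T=K\,L(\pi)/C(\pi)$, the algorithm spends at most $1+K/2$ times as much on signals as $\pi$. Its operating cost is at most $1+1/K$ times that of $\pi$.

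Third, learning does not change the leading term of the best ratio in the binary model. Encode set cover on $n$ elements by known unit demands, $u_i=c_{0j}=1$, $c_{ij}=1/n$, and the incidence matrix $D$. Then $\Gamma=n$, and the ratio $(1-\epsilon)\ln\Gamma$ is NP-hard even without learning (Dinur and Steurer 2014).

**Remark 1 (Metric Ratio).** For unit demands, Hajiaghayi et al. (2026, Theorem 1.1) find in polynomial time a metric solution costing at most $\alpha_*\approx1.463$ times the linear programming bound. Rational mean demands reduce to unit demands by scaling and copying customers. This improves $2.29$ to $2.02$, in time polynomial in the number of copies.

**Remark 2 (Correlated Demands).** Suppose that each demand is a function of at most $\Delta$ members of a family of independent factors, and that signals are bought about the factors. In the divisible, binary, and metric models, give each factor the total share of the customers that depend on it. Then (3) holds with factors in place of customers, by (EC.1) below, and $\beta=\Delta$. The proof of Theorem 1 is unchanged and gives a ratio of at most $\alpha+\Delta$.

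### 4.2. Proofs

Let Algorithm 1 run without a horizon. Write $n_j(t)$, $\nu(t)$, $V(t)$, and $\chi_j(t)$ for its state at time $t$. The next lemma separates the customers into two groups. Where we have sampled at least as much as a competing policy, our shares are charged to its operating cost. Elsewhere, we are buying signals that it also buys.

**Lemma 2 (Comparison with an Arbitrary Policy).** For every policy $\pi$, there is a function $\ell\ge0$ such that
$$\mathbb EV(t)\le C(\pi)+\ell(t)\quad\text{for all }t\ge0,\qquad\int_0^\infty\ell(t)\,dt\le L(\pi).$$
Moreover, the expected spending of Algorithm 1 up to time $t$ is at most $\beta\int_0^t\mathbb EV(s)\,ds$.

*Proof.* Run $\pi$ on the same signals with an independent seed. Let $N_j$ be the number of signals it buys from customer $j$, and define
$$\ell(t)=\mathbb E\sum_j\chi_j(t)\,\mathbf 1\{n_j(t)<N_j\}.$$

Fix $t$. Let $\nu'$ be the posterior of the demands given the full run of $\pi$ and our run up to time $t$. The decision $x^\pi$ is determined by this information, so $C(\pi)=\mathbb EF(x^\pi,\nu')$. By Lemma 1, $\nu'$ is a product distribution, and $\nu'_j=\nu_j(t)$ whenever $n_j(t)\ge N_j$. Hence (3) gives
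$$F(x^\pi,\nu')\ge V(t)-\sum_j\chi_j(t)\,\mathbf 1\{n_j(t)<N_j\}.$$
Taking expectations proves the first inequality.

Now condition on $\omega$ and on the seed of $\pi$. Then $N$ is fixed, and $n(t)$ is a finite-state Markov chain in which $n_j$ increases at rate $\chi_j/d_{j,n_j+1}$ while $n_j<b$. Under this conditional law, every fixed $m_j\le b$ satisfies
$$\mathbb E\sum_{k\le\min\{n_j(t),m_j\}}d_{jk}=\int_0^t\mathbb E\big[\chi_j(s)\,\mathbf 1\{n_j(s)<m_j\}\big]\,ds.$$
Sum over $j$ and remove the conditioning. The choice $m_j=N_j$ gives $\int_0^t\ell\le L(\pi)$. The choice $m_j=b$, together with $\sum_j\chi_j\le\beta V$, gives the bound on spending. ∎

*Proof of Theorem 1.* Let $G(t)=\Pr(\tau>t)$. Since $\tau$ is independent of the run, Lemma 2 and Definition 1 give
$$L(\mathsf A)\le\beta\int G(t)\,\mathbb EV(t)\,dt,\qquad C(\mathsf A)\le\alpha\int\big(-G'(t)\big)\,\mathbb EV(t)\,dt.\tag{4}$$
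In part (i), $\beta G-\alpha G'=\rho(\alpha,\beta)$ on $[0,1]$. For every $\pi$, it follows that
$$Z(\mathsf A)\le\rho(\alpha,\beta)\int_0^1\big(C(\pi)+\ell(t)\big)\,dt\le\rho(\alpha,\beta)\,Z(\pi).$$
In part (ii), $-G'=1/T$ on $[0,T]$, $G\le1$, and $\int G=T/2$. Substituting $\mathbb EV(t)\le C(\pi)+\ell(t)$ in (4) gives both bounds. ∎

Theorem 2 is proved in Section EC.2.

## 5. General Experiments in the Metric Model

Lemma 2 uses the fact that each customer's signals come in a fixed order. For the metric model, we now remove this restriction. Customer $j$ has a finite set of priced signals, some of which may have other signals of $j$ as prerequisites. The vector $\omega_j$ contains $\xi_j$ and all these signals. We keep Assumption 1, so Lemma 1 still applies.

The *local problem* of customer $j$ at radius $r$ involves that customer alone. One buys its signals adaptively and then pays either $\xi_jr$, or $u_i+\xi_jc_{ij}$ for a site $i$ of one's choice. Let $v_j(r)$ be the optimal expected cost, including the price of the signals. Backward induction gives an optimal deterministic policy.

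The cost of each local policy is affine in $r$, with a nonnegative intercept and a slope in $[0,\mathbb E\xi_j]$. Hence $v_j$ is continuous and nondecreasing, $v_j(0)=0$, and
$$v_j(\gamma r)\le\gamma\, v_j(r)\qquad\text{for }\gamma\ge1.\tag{5}$$

Consider the separable objective
$$H(S)=u(S)+\sum_jv_j\big(c(j,S)\big).$$
It bounds the cost of a policy that opens $S$ at once, lets every customer follow its local policy at radius $c(j,S)$, and opens any further site that a local policy requests. No customer uses another's data. The next algorithm chooses $S$.

> **Algorithm 2: Here-and-Now Facilities**
>
> 1. **Ascent.** Increase $t$ from $0$, keeping $r_j=t$ for every unfrozen customer. Site $i$ becomes *tight* at the first time $t_i$ at which $\sum_{j:\,c_{ij}\le3r_j}v_j(r_j)\ge u_i/6$. Customer $j$ freezes as soon as a tight site is within distance $3r_j$. Continue until all customers are frozen.
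> 2. **Exceptional case.** If $t$ reaches $\max_{i,j}c_{ij}$ with no tight site, return a set $S_0$ consisting of one cheapest site.
> 3. **Pruning.** Otherwise, let $P_i=\{j:c_{ij}\le3\min\{r_j,t_i\}\}$ for each tight site. Scan the tight sites in order of $t_i$, and add $i$ to $S_0$ if $P_i$ is disjoint from $P_{i'}$ for every $i'$ already added.

The time of the next event in Step 1 can be found by linear programming, using the Bellman inequalities of the local problems. The algorithm is therefore polynomial in $|\mathcal I|$ and the total number of single-customer information states.

### 5.1. Main Theorem

**Theorem 3 (Separable Planning Is Near-Optimal).** In the metric model with general experiments,
$$Z^*\le\min_SH(S)\le H(S_0)\le10.8\,Z^*.$$

Like the model of Abtahi et al. (2026), $H$ has one here-and-now location decision and one learning subproblem per customer. Theorem 3 shows that this structure loses only a constant factor under Bayesian learning, provided each customer's findings may trigger one more facility.

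### 5.2. Proofs

We first give a lower bound that is valid for every adaptive policy.

**Lemma 3 (Packing Bound).** Suppose that the radii $r_j\ge0$ satisfy
$$\sum_{j:\,c_{ij}<3r_j}v_j(r_j)\le u_i/6\qquad\text{for all }i.\tag{6}$$
Then $Z^*\ge\frac56\sum_jv_j(r_j)$.

*Proof.* Write $v_j=v_j(r_j)$ and number the customers so that $r_1\le r_2\le\cdots$. Fix a policy $\pi$. Let $\mathcal F$ be its final information, $S$ its open set, $L_j$ its spending on customer $j$, and $m_j=\mathbb E[\xi_j\mid\mathcal F]$. Let $X_j$ be the optimal remaining cost of the local problem at radius $r_j$, starting from the signals of $j$ that $\pi$ has bought. We claim that
$$v_j\le\mathbb E[L_j+X_j],\qquad \mathbb E[X_jX_k]\le v_jv_k\quad(j\ne k).\tag{7}$$

For the first inequality, a local policy can run $\pi$ with simulated copies of the other customers and then continue optimally.

For the second, let $\Theta_j$ be the realized cost of the optimal local policy started with no signals. It is a function of $\omega_j$ with mean $v_j$. That policy can be replayed after $\pi$ stops, paying only for signals not already owned. Hence $X_j\le\mathbb E[\Theta_j\mid\mathcal F]$. By Lemma 1,
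$$\mathbb E[X_jX_k]\le\mathbb E\big[\mathbb E[\Theta_j\mid\mathcal F]\,\mathbb E[\Theta_k\mid\mathcal F]\big]=\mathbb E[\Theta_j\Theta_k]=v_jv_k.$$

Next, we compare $\sum_jX_j$ with the cost of $S$. If $c(j,S)\ge r_j$, then $X_j\le m_jr_j\le m_jc(j,S)$. Assign every other customer to a nearest open site, and let $J_i$ be the set assigned to $i$. For $j\in J_i$, the option of opening $i$ gives $X_j\le u_i+m_jc_{ij}$. Therefore
$$X_j\le m_jc(j,S)+\min\{X_j,u_i\}.$$
Bonferroni's inequality gives $\sum_jz_j\le1+\sum_{j<k}z_jz_k$ for numbers $z_j\in[0,1]$. Consequently,
$$\sum_{j\in J_i}\min\{X_j,u_i\}\le u_i+\sum_{j,k\in J_i,\ j<k}\frac{X_jX_k}{u_i}.$$

Let $a(j)$ be a cheapest site at distance less than $r_j$ from $j$, when one exists. This choice is not random. If $j<k$ both belong to $J_i$, then $u_i\ge u_{a(j)}$ and
$$c_{a(j)k}\le c_{a(j)j}+c_{ij}+c_{ik}<3r_k.$$
Combining these bounds, with the double sum restricted to those $j$ for which $a(j)$ exists,
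$$\sum_jX_j\le u(S)+\sum_jm_jc(j,S)+\sum_j\ \sum_{k>j:\ c_{a(j)k}<3r_k}\frac{X_jX_k}{u_{a(j)}}.$$
The first two terms on the right have total expectation $C(\pi)$. By (6) and (7), the last has expectation at most $\frac16\sum_jv_j$. The first inequality in (7) now yields
$$\sum_jv_j\le L(\pi)+C(\pi)+\tfrac16\sum_jv_j.\qquad∎$$

*Proof of Theorem 3.* Only the last inequality needs proof. In the exceptional case, the cheapest site $i$ is not tight, so $\sum_jv_j(c_{ij})<u_i/6$. Every policy opens a site, and hence $H(S_0)\le\frac76u_i\le\frac76Z^*$.

Otherwise, we verify (6) for the final radii. It is immediate for a site that is not tight. Let $i$ be tight and let $c_{ij}<3r_j$. Then $r_j\le t_i$, since otherwise $j$ would have frozen by time $\max\{t_i,c_{ij}/3\}<r_j$. For $t$ slightly below $t_i$, all such customers are counted in the sum of Step 1, and that sum is below $u_i/6$. Letting $t\uparrow t_i$ proves (6).

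For $i\in S_0$, we have $u_i\le6\sum_{j\in P_i}v_j(r_j)$, and these sets $P_i$ are disjoint. A member of one of them has $c(j,S_0)\le3r_j$. By (5), it accounts for at most $(6+3)v_j(r_j)$ of $H(S_0)$.

Any other customer $j$ froze because of a tight site $i\notin S_0$ with $t_i\le r_j$ and $c_{ij}\le3r_j$. The set $P_i$ meets $P_{i'}$ for some $i'\in S_0$ with $t_{i'}\le t_i$. Thus
$$c(j,S_0)\le3r_j+3t_i+3t_{i'}\le9r_j,$$
and this customer also accounts for at most $9v_j(r_j)$. By Lemma 3,
$$H(S_0)\le9\sum_jv_j(r_j)\le\tfrac{54}5\,Z^*.\qquad∎$$

## 6. Conclusion and Future Research

We studied facility location when purchased signals update the entire demand distribution. The dual prices of the ordinary location problem are enough to direct sampling. With divisible facilities, they give the best ratio available in polynomial time, $e/(e-1)$. In metric instances, a constant ratio remains possible with arbitrary experiments and no coordination between customers.

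The results have limits. They bound total cost and do not give a constant fraction of the net savings from learning. They require independent customers or factors, and they meet a limit on the number of facilities only approximately. It remains open whether the metric model admits a constant ratio with exactly $p$ facilities, and whether learning raises its approximation threshold above $\alpha_*$. We have not evaluated the algorithms numerically.

## References

Abtahi M, Rahimian H, Khademi A (2026) A two-stage stochastic facility location problem with endogenous demand learning. arXiv:2609.37489.

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *J. ACM* 45(3).

Artstein Z, Wets RJ-B (1993) Sensors and information in optimization under stochastic uncertainty. *Math. Oper. Res.* 18(3).

Chawla S, Christou D, Harlev A, Scully Z (2024) Combinatorial selection with costly information. arXiv:2412.03860.

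Chen X, Zhang J (2009) A stochastic programming duality approach to inventory centralization games. *Oper. Res.* 57(4).

Chudak FA, Shmoys DB (2003) Improved approximation algorithms for the uncapacitated facility location problem. *SIAM J. Comput.* 33(1).

Dinur I, Steurer D (2014) Analytical approach to parallel repetition. *Proc. STOC*.

Feige U (1998) A threshold of ln n for approximating set cover. *J. ACM* 45(4).

Goemans MX (2009) Combining approximation algorithms for the prize-collecting TSP. arXiv:0910.0553.

Goemans MX, Skutella M (2004) Cooperative facility location games. *J. Algorithms* 50(2).

Guha S, Munagala K (2012) Adaptive uncertainty resolution in Bayesian combinatorial optimization problems. *ACM Trans. Algorithms* 8(1).

Gupta A, Jiang H, Scully Z, Singla S (2019) The Markovian price of information. *Proc. IPCO*.

Hajiaghayi M, Mahdian M, Mirrokni V (2026) Metric facility location at the approximation threshold. arXiv:2611.35229.

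Jain K, Vazirani VV (2001) Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM* 48(2).

Karlin AR, Manasse MS, McGeoch LA, Owicki S (1994) Competitive randomized algorithms for nonuniform problems. *Algorithmica* 11(6).

Ma M, Tzamos C (2023) Buying information for stochastic optimization. *Proc. ICML*.

Ma Z, Kim Y, Linderoth J, Luedtke JR, Matthews LR (2024) Probing-enhanced stochastic programming. arXiv:2407.10669.

Owen G (1975) On the core of linear production games. *Math. Programming* 9.

Raz R (1998) A parallel repetition theorem. *SIAM J. Comput.* 27(3).

Scully Z, Doval L (2024) Local hedging approximately solves Pandora's box problems with nonobligatory inspection. Preprint.

Singla S (2018) The price of information in combinatorial optimization. *Proc. SODA*.

Wolsey LA (1982) An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2(4).

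# Electronic Companion

## EC.1. Construction of Certificates

In the divisible, binary, and metric models, the recourse costs are nonnegative and separable. Condition (3) therefore holds with $V=\sum_j\chi_j$ whenever
$$\sum_{j\in A}\chi_j\le u^\top x+\sum_{j\in A}\bar R_j(x)\qquad\text{for all }A\subseteq\mathcal J,\ x\in\mathcal X.\tag{EC.1}$$
To see this, take $A=\{j:\nu'_j=\nu_j\}$.

*Proof of Proposition 1.*

**Divisible model.** Formula (1) extends each $\bar R_j$ to a finite, convex, nonincreasing function on $\mathbb R^{\mathcal I}$. Let $\hat x$ minimize $F(\cdot,\nu)$. The optimality conditions give vectors $g_j\ge0$ with $-g_j\in\partial\bar R_j(\hat x)$ such that $G_i:=\sum_jg_{ij}$ satisfies $G_i\le u_i$ if $\hat x_i<1$ and $G_i\ge u_i$ if $\hat x_i>0$. Define
$$p_{ij}=g_{ij}\,\frac{u_i}{\max\{u_i,G_i\}},\qquad\chi_j=\bar R_j(\hat x)+p_j^\top\hat x.$$
Then $\sum_jp_{ij}\le u_i$, with equality if $\hat x_i>0$. Hence $\sum_j\chi_j=F(\hat x,\nu)$. Also $p_{ij}\le g_{ij}$, with equality unless $\hat x_i=1$. For $x\in[0,1]^{\mathcal I}$, the subgradient inequality gives
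$$\bar R_j(x)+p_j^\top x\ge\chi_j+(g_j-p_j)^\top(\hat x-x)\ge\chi_j.$$
Summing over $j\in A$ proves (EC.1). The vectors $\hat x$ and $g_j$ come from a linear program with one block for each customer and each possible value of its demand.

**Shared-capacity model.** The dual of the two-stage linear program is
$$V=\max\big\{\mathbb E_\nu[\lambda(\xi)^\top\xi]:\ W^\top\lambda(\xi)\le q+B^\top\gamma(\xi),\ \ \mathbb E_\nu\gamma(\xi)\le u,\ \ \lambda,\gamma\ge0\big\}.$$
Take an optimal primal decision $\hat x$ and an optimal dual solution, and put $\chi_j=\mathbb E_\nu[\lambda_j(\xi)\xi_j]$. Then $F(\hat x,\nu)=V=\sum_j\chi_j$.

Given $\nu'$, let $A=\{j:\nu'_j=\nu_j\}$. Couple $\xi\sim\nu$ and $\xi'\sim\nu'$ so that they agree on $A$. Weak duality for the recourse problem gives
$$f(x,\xi')\ge u^\top x+\lambda(\xi)^\top\xi'-\gamma(\xi)^\top x.$$
Taking expectations yields $F(x,\nu')\ge\sum_{j\in A}\chi_j$, which is (3).

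**Binary model.** Let $\bar R=\sum_j\bar R_j$ and $T_0=\emptyset$. Define
$$\gamma_k=\max_{i}\frac{\bar R(T_k)-\bar R(T_k\cup\{i\})}{u_i}.$$
While $\gamma_k>1$, add a maximizer to obtain $T_{k+1}$. Let $\hat x=T_m$ be the final set, and put $z_k=\bar R(T_k)$. We may assume $z_0>0$, since otherwise the zero certificate works.

Each $\bar R_j$ is nonincreasing and supermodular. For all $A$, $S$, and $k$, this gives
$$\sum_{j\in A}\bar R_j(T_k)\le\sum_{j\in A}\bar R_j(S\cup T_k)+\gamma_ku(S)\le\sum_{j\in A}\bar R_j(S)+\gamma_ku(S).$$
So $\chi_j=\bar R_j(T_k)/\max\{1,\gamma_k\}$ satisfies (EC.1) for every $k$. Choose the $k$ with the largest total, and call that total $V$. Then $z_0\ge V\ge z_m\ge z_0/\Gamma$.

The site added in step $k<m$ costs $(z_k-z_{k+1})/\gamma_k$, and $1/\gamma_k\le\min\{1,V/z_k\}$. Therefore
$$F(\hat x,\nu)\le z_m+\int_{z_m}^{z_0}\min\{1,V/z\}\,dz=V\big(1+\ln(z_0/V)\big)\le(1+\ln\Gamma)V.$$

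**Metric model.** Let $m_j$ be the mean of $\nu_j$. The dual of the standard linear relaxation maximizes $\sum_j\chi_j$ over $\chi\ge0$, subject to $\sum_j(\chi_j-m_jc_{ij})_+\le u_i$ for all $i$. Summing these constraints over $i\in S$ gives (EC.1). Chudak and Shmoys (2003) find in polynomial time a solution costing at most $1+2/e$ times the value of this relaxation. We take it as $\hat x$. ∎

*Proof of Proposition 2.* For $\lambda\ge0$, let $(x^\lambda,V^\lambda,\chi^\lambda)$ be the certificate of Proposition 1 for the unconstrained model with opening costs $u_i+\lambda$. If $V^0=0$, then $x^0=0$ and we are done.

Otherwise, call $\lambda>0$ *low* if $V^\lambda\ge(1+\epsilon)\lambda p$. For any $x$ satisfying the cardinality constraint,
$$V^0/\alpha\le V^\lambda\le F(x,\nu)+\lambda p.$$
Thus small values of $\lambda$ are low and large values are not. Repeated doubling finds a low $\lambda$ such that $2\lambda$ is not low. Set
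$$\chi=\chi^\lambda,\qquad V=V^\lambda-\lambda p\ge\epsilon\lambda p,\qquad \hat x=x^{2\lambda}.$$
The surcharge on a feasible decision is at most $\lambda p$, so (3) holds. Next, $\sum_j\chi_j=V+\lambda p\le\beta V$. Finally,
$$F(\hat x,\nu)+2\lambda\sum_i\hat x_i\le\alpha V^{2\lambda}<2\alpha(1+\epsilon)\lambda p\le2\alpha\beta V,$$
which bounds both the cost and the size of $\hat x$. ∎

## EC.2. Proof of the Lower Bound

### EC.2.1. The Reduction

A *label cover* instance is a bipartite graph on $\mathcal Y\cup\mathcal Z$ in which all vertices of $\mathcal Y$ have the same degree, together with maps $\varphi_{yz}:\Sigma\to\Sigma$ on its edges. A labeling satisfies the edge $yz$ if $\varphi_{yz}$ sends the label of $y$ to the label of $z$. We use the following theorem (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity). For every $\eta>0$, there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish

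- *yes-instances*, in which some labeling satisfies all edges, from
- *no-instances*, in which every labeling satisfies at most a fraction $\eta$ of the edges.

As in the set cover reduction of Feige (1998), customers test random sets of labels. We also average over many scales, which prevents a fractional solution from gaining by concentrating its capacity.

Fix a large integer $N$ and put
$$\delta=N^{-1/3},\qquad M_m=N^{2m},\qquad K_m=N^{2m+1},\qquad k=K_N,\qquad\eta=\frac1{NM_N^2}.$$
All constants in $O(\cdot)$ below are absolute.

A *block* is a tuple $h\in\mathcal Y^k$. A random *link* $g=(h,l,z)$ consists of a uniform block $h$, a uniform position $l\in[k]$, and a uniform neighbor $z$ of $h_l$. For $a\in\Sigma^k$, write $\varphi_g(a)=\varphi_{h_lz}(a_l)$.

**Sites.** Each pair $(h,a)\in\mathcal Y^k\times\Sigma^k$ is a site with opening cost $|\mathcal Y|^{-k}$. One *spare* site costs $3$ and offers capacity $1$ to every customer.

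**Customers.** There is a *type* for each $s\in\{1/N,2/N,\dots,\lfloor eN\rfloor/N\}$. For type $s$, let $t=\min\{1,1/s\}$ and perform the following experiment.

1. Draw a level $m$ uniformly from $[N]$.
2. Draw $z$ as the last coordinate of a random link.
3. Draw $K_m$ independent links conditioned on ending at $z$.
4. Form $B\subseteq\Sigma$ by including each label independently with probability $t$.

Each outcome of positive probability is a customer $j$. Its signal price $d_j$ is that probability divided by $N$, so each type has total price $1/N$. The capacity $D_{(h,a),j}$ is the fraction of its $K_m$ links $g$ that have block $h$ and satisfy $\varphi_g(a)\in B$. Write $\operatorname{cap}_j(x)=\sum_iD_{ij}x_i$.

**Demands.** Each demand is $1$ with probability $\varrho=1/(N|\mathcal J|)$ and $0$ otherwise, independently. The customer's only signal reveals it. All service costs are $1$, and all penalties are $3N/\varrho$.

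For fixed $N$, the construction has polynomial size.

### EC.2.2. Technical Lemmas

**Lemma EC.1 (Yes-Instances).** In a yes-instance, $Z^*\le e-1+O(1/N)$.

*Proof.* Take a labeling that satisfies all edges. For each block $h$, fully open the site $(h,a)$ in which $a$ lists the labels of $h$. This costs $1$. A customer has capacity $1$ if the label of $z$ lies in $B$, and capacity $0$ otherwise.

Buy the signals of the customers with capacity $0$. Their total price is
$$\frac1N\sum_s(1-1/s)_+=\int_1^e(1-1/s)\,ds+O(1/N)=e-2+O(1/N).$$
If one of them has positive demand, open the spare site as well. The spare site and all service together cost at most $4\varrho|\mathcal J|=4/N$ in expectation. ∎

**Lemma EC.2 (Capacity in No-Instances).** Consider a no-instance and a decision $x$ with $U:=u^\top x\le3$. For every type, the random customer $j$ satisfies
$$\Pr\big(\operatorname{cap}_j(x)>tU+2\delta\big)\le13\delta.$$

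*Proof.* Since $t>1/3$, the spare site supplies at most $t$ units of capacity per unit of cost. We may therefore assume that it is closed. Put $w_h=\sum_ax_{h,a}$, so that $\mathbb E_hw_h=U\le3$. At level $m$, call a block *light* if $w_h\le M_m$, *heavy* if $w_h>M_{m+1}$, and *medium* otherwise. The block of each link is marginally uniform.

By Markov's inequality, some link has a heavy block with probability at most $3K_m/M_{m+1}=3/N\le3\delta$.

Each block is medium at no more than one level. Medium blocks thus contribute at most $3/N$ to the capacity in expectation. They contribute more than $\delta$ with probability at most $3\delta$.

For the light blocks, fix $m$ and write $M=M_m$ and $\tilde w_h=w_h\mathbf 1\{w_h\le M\}$. Define measures on $\Sigma$ by
$$\zeta_g(\sigma)=\mathbf 1\{w_h\le M\}\sum_{a:\,\varphi_g(a)=\sigma}x_{h,a},\qquad\mu_z(\sigma)=\mathbb E[\zeta_g(\sigma)\mid z].$$
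Both have total mass at most $M$. The light contribution $\Lambda$ is the average of $\zeta_g(B)$ over the $K_m$ links, and $\mathbb E\Lambda=t\,\mathbb E\tilde w_h\le tU$. The law of total variance gives
$$\operatorname{Var}\Lambda=\mathbb E\operatorname{Var}(\Lambda\mid z,B)+\mathbb E\operatorname{Var}\big(\mu_z(B)\mid z\big)+\operatorname{Var}\big(t\,\mu_z(\Sigma)\big).$$

The first term is at most $\mathbb E\tilde w_h^2/K_m\le3M/K_m=3/N$.

For the second term, label each $z$ by a maximizer $\sigma_z$ of $\mu_z$. For $y\in\mathcal Y$, let $\psi(y)$ be the largest fraction of edges at $y$ that one label of $y$ satisfies, given these labels on $\mathcal Z$. In a no-instance, $\mathbb E_y\psi(y)\le\eta$. Hence
$$\mathbb E\mu_z(\sigma_z)\le\mathbb E_h\Big[\tilde w_h\cdot\frac1k\sum_{l=1}^k\psi(h_l)\Big]\le M\eta.$$
The second term is therefore at most $\mathbb E\sum_\sigma\mu_z(\sigma)^2\le M^2\eta\le1/N$.

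For the third term, note that $\mu_z(\Sigma)=\mathbb E[\tilde w_h\mid z]$ and that $z$ is independent of $h$ given $(l,h_l)$. Thus
$$\operatorname{Var}\mu_z(\Sigma)\le\frac1k\sum_{l=1}^k\operatorname{Var}\mathbb E[\tilde w_h\mid h_l]\le\frac{\operatorname{Var}\tilde w_h}k\le\frac{3M}k\le\frac3N.$$
The second inequality is Bessel's inequality, which applies because the coordinates of $h$ are independent.

We conclude that $\operatorname{Var}\Lambda\le7/N$. Chebyshev's inequality gives $\Pr(\Lambda>tU+\delta)\le7\delta$. Adding the three exceptional probabilities completes the proof. ∎

For a set $Q$ of customers, define
$$\operatorname{val}(Q,x)=\sum_{j\in Q}d_j+u^\top x+3N\sum_{j\notin Q}\big(1-\operatorname{cap}_j(x)\big)_+.$$
Suppose that a policy samples exactly $Q$, sees only zeros, and chooses $x$. By Lemma 1, its conditional expected cost is at least $\operatorname{val}(Q,x)$.

**Lemma EC.3 (Cost in No-Instances).** In a no-instance, $\operatorname{val}(Q,x)\ge e-O(\delta)$ for all $Q$ and $x$.

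*Proof.* If $U=u^\top x>3$, or if some $j\notin Q$ has $\operatorname{cap}_j(x)<1-1/N$, then $\operatorname{val}(Q,x)\ge3$. Assume that neither holds.

Consider a type $s>U/(1-3\delta)$. Then $tU+2\delta<1-\delta\le1-1/N$. By Lemma EC.2, the customers of this type that belong to $Q$ have total price at least $(1-13\delta)/N$. There are at least $N(e-U-O(\delta))$ such types. Hence $\sum_{j\in Q}d_j+U\ge e-O(\delta)$. ∎

### EC.2.3. Proof of Theorem 2

Suppose that a randomized polynomial-time policy $\pi$ has ratio $e/(e-1)-\epsilon$. Run it on the constructed instance and answer every purchase with $0$. This produces a pair $(Q,x)$ that depends only on the seed of $\pi$.

For each seed, the true signals agree with these answers with probability $(1-\varrho)^{|Q|}\ge1-1/N$. Therefore $Z(\pi)\ge(1-1/N)\,\mathbb E\operatorname{val}(Q,x)$.

Choose $N$ large in terms of $\epsilon$. In a yes-instance, Lemma EC.1 gives
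$$\mathbb E\operatorname{val}(Q,x)\le e-\epsilon(e-1)+O(1/N)\le e-\epsilon.$$
By Markov's inequality, $\operatorname{val}(Q,x)<e-\epsilon/2$ with probability at least $\epsilon/(2e)$. In a no-instance, Lemma EC.3 gives $\operatorname{val}(Q,x)>e-\epsilon/4$ always.

The quantity $\operatorname{val}(Q,x)$ can be computed in polynomial time. Repeating the run a constant number of times thus distinguishes yes-instances from no-instances with one-sided error, which implies NP = RP. ∎
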